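# THE SIZE OF UNIVERSAL DESIGN DOMAINS FOR THE PLANAR HELMHOLTZ EQUATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a planar Dirichlet waveguide junction with $n$ propagating modes, at a fixed wavelength $\lambda$ which is not a cutoff. A design domain is called universal if every symmetric unitary matrix of order $n$ is exactly the scattering matrix produced by finitely many circular Dirichlet holes in it. We prove that a connected domain is universal if it contains $2n$ disjoint simply connected subdomains with first Dirichlet eigenvalue below $(2\pi/\lambda)^2$. In a straight guide of any width larger than $\lambda$, a section of length $5\lambda$ is therefore universal. For widths larger than $3\lambda/2$, a section of length $3\lambda/2$ is not. We also prove that if the normalized energy stored within $2\lambda$ of the domain is at most $Q\ge2$, then even approximate universality requires this neighborhood to have area at least $cn^2\lambda^2/\log^5Q$.

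**Key words.** topological optimization, Helmholtz equation, waveguides, scattering matrix, small holes, thickness bounds

**AMS subject classifications.** 35J05, 35P25, 49Q10, 78A45, 78A50

## 1. Introduction.

In the topological optimization of a waveguide, one fixes a design domain $D$ and inserts metal into it until the device has the desired response. Samet, Amstutz, and Masmoudi [16] computed the leading effect of one small Dirichlet hole in the H-plane model and used it to design junctions with very small losses. Such a formula does not tell which responses can be reached inside $D$, or how large $D$ must be. We study these two questions at a fixed wavelength $\lambda=2\pi/k$ which is not a cutoff. If $n$ modes propagate, the response is a symmetric unitary matrix of order $n$. We call $D$ *universal* if every such matrix is obtained exactly with finitely many circular holes in $D$.

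Rigorous constructions have mainly concerned particular targets. Chesnel and Nazarov [7] arranged small Dirichlet obstacles so that a reflection coefficient vanishes, and found an obstruction to perfect invisibility. Invisible penetrable obstacles are built in [2], and one mode is cloaked by thin resonators in [6]; see also the survey [5]. Arrays of cylinders performing unitary operations on four modes are designed in [18].

The question of size comes from optics. Interferometer meshes [15] realize any unitary map of $N$ modes with of order $N^2$ elements. Onodera et al. [14] give approximate arguments and simulations in favor of an area of order $N^{3/2}$ over a range of $N$. Miller [12] conjectured that a planar device needs half a wavelength of thickness for each channel that it carries sideways, so that an imager needs a thickness proportional to $N$; see also [13]. His argument is presented as a heuristic, assumes dielectric materials, and neglects near fields. Counting parameters cannot decide the matter, since any domain has room for arbitrarily many holes.

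We prove the following results for the two-dimensional scalar model with ideal conductors.

- In any junction, a connected domain is universal if it contains $2n$ disjoint simply connected subdomains with first Dirichlet eigenvalue below $k^2$ (Theorem 3.6). A square of area $(1+o(1))n\lambda^2$ suffices, wherever it fits in the junction.
- In a straight guide of any width $W>\lambda$, a section of length $5\lambda$ is universal. For $W>3\lambda/2$, the length $3\lambda/2$ does not suffice (Theorem 4.1). Thus, for conductors in vacuum, no thickness bound can grow with the number of modes.
- Let $D^+$ be the $2\lambda$-neighborhood of $D$. If every target is reached within $1/8$ in operator norm by a design whose normalized energy in $D^+$ is at most $Q\ge2$, then
$$|D^+|\log^5Q\ge c\,n^2\lambda^2. \tag{1.1}$$
This holds for arbitrarily fine designs, and extends to lossless dielectrics of bounded index (Theorem 4.2).

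So a linear area suffices without an energy constraint, while a nearly quadratic area is necessary when $Q$ is polynomial in $n$. Our construction gives no bound on the number of holes or on the bandwidth.

The proof of Theorem 3.6 turns the target into a boundary condition for which an $n$-fold eigenvalue must be created. The idea of a multiplicity that persists under perturbation is due to Arnold and Colin de Verdière [9], and the replacement of a potential by holes follows Cioranescu and Murat [8]. The difficulty is to control $n(n-1)/2$ couplings in the plane with only $O(n)$ resonators. We do this with two small nonresonant chambers whose contributions cancel. The closest spectral result is that of Chen, Long, and Zhang [4]: for $j\ge3$, the largest multiplicity of the $j$th Dirichlet eigenvalue of a bounded connected plane domain is $j$. Linear multiplicity in the plane is therefore known. We need it inside a prescribed domain, at a prescribed wavenumber, and coupled to all the channels, and we do not use [4]. The proof of (1.1) combines local approximation of solutions, as in [1], finite propagation speed, as in [3], and an entropy count in the spirit of [11].

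Section 2 contains the abstract tool. The synthesis theorem is proved in section 3 and the size estimates in section 4. Standard facts and two approximation lemmas are proved in section 5.

## 2. A reduction method.

Let $H$ be a real Hilbert space and let $\gamma>0$. We consider symmetric bilinear forms $q$ whose domain $X\subset H$, not necessarily dense, is a Hilbert space for $q+\gamma(\cdot,\cdot)$ and is compactly embedded in $H$. The resolvent $R=R(q)$ is the compact operator on $H$ defined by
$$Rf\in X,\qquad q(Rf,v)+\gamma(Rf,v)=(f,v)\quad\forall v\in X.$$

Fix an orthonormal system $e_1,\dots,e_n$ with span $Z$. We use the following Grushin problem [17]: given $\alpha\in\mathbb R^n$, find $u\in X$ and $\eta\in\mathbb R^n$ such that
$$(u,e_i)=\alpha_i\quad\forall i,\qquad q(u,v)=\sum_i\eta_i(e_i,v)\quad\forall v\in X. \tag{2.1}$$
It reads $\mathcal G(u,\eta)=(0,\alpha)$, where
$$\mathcal G(u,\eta)=\Big(u-R\big(\gamma u+\textstyle\sum_i\eta_ie_i\big),\ ((u,e_i))_i\Big).$$
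We say that $q$ is *reducible* on $(e_i)$ if $\mathcal G$ is invertible on $H\times\mathbb R^n$. We then define the matrix $F(q)$ by $F(q)\alpha=\eta$.

**Lemma 2.1.** (i) *If $q$ is reducible, then $F(q)$ is symmetric and $\alpha\mapsto u$ maps $\ker F(q)$ isomorphically onto $\ker q$.*

(ii) *Reducibility is an open condition on $R$ in operator norm, and $F$ and $u$ depend analytically on $R$.*

(iii) *If $Z\subset X$ and $q$ is nondegenerate on $X\cap Z^\perp$, then $q$ is reducible and $F(q)$ is its Schur complement on $Z$.*

*Proof.* Two solutions of (2.1) satisfy $q(u,u')=F(q)\alpha\cdot\alpha'$, and $\ker q$ consists of the solutions with $\eta=0$. This gives (i). Since $\mathcal G$ is affine in $R$, we have (ii). For (iii), $\mathcal G$ is a compact perturbation of the identity. If $\mathcal G(u,\eta)=0$, nondegeneracy gives $u=0$, and $v=e_i$ then gives $\eta=0$. Finally, the solution of (2.1) is obtained by eliminating the component in $X\cap Z^\perp$. □

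We equip the real symmetric matrices of order $n$ with the norm $|\theta|=\max|\theta_{ij}|$, and let $B_\rho$ be the closed ball of radius $\rho$ centered at $0$. A family $(q_\theta)_{\theta\in B_\rho}$ is called *stable* if $R(q_\theta)$ is continuous in $\theta$, each $q_\theta$ is reducible, and, for some $\kappa>0$,
$$|F(q_\theta)-\kappa\theta|<\kappa\rho\qquad\forall\theta\in B_\rho. \tag{2.2}$$

**Theorem 2.2.** *A stable family contains a form whose kernel has dimension exactly $n$. Any family whose resolvents are continuous in $\theta$ and uniformly close enough to those of a stable family is stable.*

*Proof.* The map $\theta\mapsto\theta-\kappa^{-1}F(q_\theta)$ sends $B_\rho$ into itself. At a fixed point, given by Brouwer's theorem, $F(q_\theta)=0$. The second assertion follows from Lemma 2.1(ii) and the compactness of $B_\rho$. □

## 3. A waveguide synthesis problem.

The junction $\Omega\subset\mathbb R^2$ consists of a bounded connected Lipschitz domain $\Omega_0$ and finitely many disjoint straight half-strips, attached along segments of $\partial\Omega_0$ called ports. The rest of $\partial\Omega_0$ is denoted by $\Gamma_0$. Let $(s_m)$ be the transverse sine modes of all the arms, orthonormal on the ports, and let $(k_m)$ be their cutoff wavenumbers. We assume that $k_m<k$ for $1\le m\le n$ and $k_m>k$ for $m>n$, with $n\ge1$. We set $\beta_m=|k^2-k_m^2|^{1/2}$.

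Let $D\subset\Omega_0$ be open. A *design* is a pair $(K,V)$, where $K$ is a finite union of disjoint closed discs in $D$ and $V$ is a real bounded function vanishing outside $D$. The state equation is
$$\Delta u+(k^2-V)u=0\ \text{ in }\Omega\setminus K,\qquad u=0\ \text{ on }\partial\Omega\cup K. \tag{3.1}$$
In this section the potential is only an intermediate tool: the final design has $V=0$. We write $\mu_1(\omega)$ for the first Dirichlet eigenvalue of $\omega$.

*Hypothesis 1.* The set $D$ is connected and contains $2n$ pairwise disjoint simply connected domains with $\mu_1<k^2$.

### 3.1. The truncated problem.

If $t$ is the distance to the port, a bounded solution in the arms has the form
$$\sum_{m\le n}\beta_m^{-1/2}\big(a_me^{-i\beta_mt}+(Sa)_me^{i\beta_mt}\big)s_m+\sum_{m>n}u_me^{-\beta_mt}s_m,$$
where $S=S(K,V)$ is the scattering matrix. Let $u_m$ denote the coefficients of the trace of $u$ on the ports, and set
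$$\mathcal V_K=\{u\in H^1(\Omega_0):u=0\text{ on }\Gamma_0\cup K\},\qquad \tau u=(\beta_m^{1/2}u_m)_{m\le n},$$
$$b_V(u,v)=\int_{\Omega_0}\big(\nabla u\cdot\nabla v+(V-k^2)uv\big)\,dx+\sum_{m>n}\beta_mu_mv_m .$$
The map $\tau$ is onto. All products are bilinear, and functions are real except when an incoming amplitude $a\in\mathbb C^n$ is prescribed. The scattering problem reads
$$b_V(u,v)=\sigma\cdot\tau v\qquad\forall v\in\mathcal V_K, \tag{3.2}$$
$$\tau u=Sa+a,\qquad\sigma=i(Sa-a). \tag{3.3}$$

A real $u\in\mathcal V_K$ satisfying (3.2) for some $\sigma\in\mathbb R^n$ is called a *field*. It is a *trapped mode* if $\tau u=\sigma=0$. We recall in section 5.1 that $S$ is well defined, symmetric, and unitary, and that the fields modulo trapped modes form a space of dimension $n$. Every field satisfies
$$S(\tau u+i\sigma)=\tau u-i\sigma. \tag{3.4}$$

Fix a symmetric unitary target $S_*$. Its real and imaginary parts commute, so it has a real orthonormal basis of eigenvectors. Let $E\subset\mathbb R^n$ be spanned by those with eigenvalue $e^{i\phi}\ne-1$, and let $Y$ act on each of them as multiplication by $-\tan(\phi/2)$. We define
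$$\mathcal W_K=\{u\in\mathcal V_K:\tau u\in E\},\qquad c_V(u,v)=b_V(u,v)-Y\tau u\cdot\tau v.$$
Since $\tau$ has finite rank, there is $\gamma$ such that $c_V(u,u)+\gamma\|u\|_{L^2}^2\ge\frac12\|u\|_{H^1}^2$ for all $K$ and all $V\ge0$. Thus section 2 applies with $H=L^2(\Omega_0)$.

**Lemma 3.1.** *The kernel of $c_V$ on $\mathcal W_K$ consists of fields and contains the trapped modes. If it has dimension $n$ and there is no nonzero trapped mode, then $S(K,V)=S_*$.*

*Proof.* A function $u$ is in the kernel if and only if it is a field and $(\tau u,\sigma)$ belongs to the $n$-dimensional space
$$\mathcal L=\{(p,\sigma):p\in E,\ \sigma-Yp\in E^\perp\}.$$
Under the assumptions, $u\mapsto(\tau u,\sigma)$ maps the kernel onto $\mathcal L$. In the eigenbasis one checks that $S_*(p+i\sigma)=p-i\sigma$ on $\mathcal L$ and that the vectors $p+i\sigma$ span $\mathbb C^n$. We conclude by (3.4). □

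### 3.2. Two chambers with opposite couplings.

Let $M_\ell=(-\ell,\ell)\times(0,\ell)$, and let $U\ge0$ be bounded. For $\varphi\in C_c^\infty(-\ell,\ell)$, let $h_\varphi$ solve $-\Delta h+Uh=0$ in $M_\ell$, with $h=\varphi$ on $y=0$ and $h=0$ on the other sides. We set
$$\mathcal E_U^\ell(\varphi,\psi)=\int_{M_\ell}(\nabla h_\varphi\cdot\nabla h_\psi+Uh_\varphi h_\psi).$$
We use $U=0$ and its classical Darboux transform $U_\delta=2(y+\delta)^{-2}$.

Choose an even $f\in C_c^\infty(-\frac14,\frac14)$, nonincreasing on $[0,\infty)$ and equal to $1$ near $0$. For $1\le j\le n$, set
$$f_j(x)=f(x-2j+\tfrac32),\qquad d_j(x)=f_j'(x-\tfrac12).$$
The function $f_j$ and the positive part of $d_j$ are supported in $(2j-2,2j-1)$. The negative part of $d_j$ is supported in $(2j-1,2j)$. Both parts are smooth.

**Lemma 3.2.** *There exist $\rho,\delta>0$, $\ell>2n$, and smooth functions $f_j^\theta$, affine in $\theta\in B_\rho$, such that $\frac12f_j\le f_j^\theta\le2f_j$ and*
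$$\big|\delta^{-2}\mathcal E^\ell_{U_\delta}(f_i^\theta,f_j^\theta)+\mathcal E_0^\ell(d_i,d_j)-\theta_{ij}\big|\le\rho/2\qquad\forall i\ne j,\ \forall\theta\in B_\rho. \tag{3.5}$$

*Proof.* We first work in the half-plane, with the unitary Fourier transform in $x$. The solutions for $U=0$ and for $U=U_\delta$ are, respectively,
$$\hat\varphi(\xi)e^{-|\xi|y}\qquad\text{and}\qquad\hat\varphi(\xi)e^{-|\xi|y}\,\frac{|\xi|+(y+\delta)^{-1}}{|\xi|+\delta^{-1}}.$$
Their derivatives at $y=0$ show that the forms $\mathcal E_0^\infty$ and $\mathcal E_{U_\delta}^\infty$ have the symbols
$$|\xi|\qquad\text{and}\qquad\frac1\delta+\delta\xi^2-\frac{\delta^2|\xi|^3}{1+\delta|\xi|}.$$
Set $T(\varphi,\psi)=\int|\xi|^3\hat\varphi\,\overline{\hat\psi}\,d\xi$. Then $\mathcal E_0^\infty(d_i,d_j)=T(f_i,f_j)$. If $\varphi$ and $\psi$ have disjoint supports, polynomial symbols contribute nothing, and
$$\lim_{\delta\to0}\delta^{-2}\mathcal E^\infty_{U_\delta}(\varphi,\psi)=-T(\varphi,\psi)=-\frac6\pi\iint\frac{\varphi(x)\psi(x')}{(x-x')^4}\,dx\,dx'. \tag{3.6}$$

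Let $I_j$ be an open interval on which $f_j=1$. The functions $x\mapsto\int f_l(x')(x-x')^{-4}dx'$, $l\ne j$, are linearly independent on $I_j$. Indeed, a combination with coefficients $c_l$ that vanishes on $I_j$ vanishes near complex infinity by analytic continuation. All the moments of $\sum c_lf_l$ then vanish, so $c_l=0$. Hence, for $i<j$, there is $\chi_{ij}\in C_c^\infty(I_j)$ with
$$T(f_i,\chi_{ij})=-1,\qquad T(f_l,\chi_{ij})=0\quad\text{for }l\ne i,j.$$
Set $f_j^\theta=f_j+\sum_{i<j}\theta_{ij}\chi_{ij}$. Then
$$T(f_i,f_j)-T(f_i^\theta,f_j^\theta)=\theta_{ij}+O(|\theta|^2)\qquad(i\ne j).$$
Fix $\rho$ so that this remainder is at most $\rho/4$ and the bounds on $f_j^\theta$ hold. By (3.6), we can then fix $\delta$ so that (3.5) holds for $\ell=\infty$, with $\rho/3$ on the right.

All the half-plane solutions involved belong to $H^1$; for $U=0$ this uses $\int d_j=0$. They minimize the energy for their traces, and they can be cut off at a large distance with a small error in $H^1$. By polarization, $\mathcal E^\ell\to\mathcal E^\infty$ on the finite-dimensional spaces of data considered. It remains to take $\ell$ large. □

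### 3.3. Construction of a stable family.

*The geometry.* By the Riemann mapping theorem, the domains of Hypothesis 1 contain smoothly embedded closed discs $C_1,\dots,C_{2n}$ whose interiors satisfy $\mu_1<k^2$. Consider the figure formed by the $2n$ lanes $(r-1,r)\times(-1,1)$, $1\le r\le2n$, and the two chambers
$$M^+=(-\ell,\ell)\times(1,1+\ell),\qquad M^-=(-\ell,\ell)\times(-1-\ell,-1).$$
Each chamber is identified with $M_\ell$, the side $y=0$ facing the lanes. We place a reduced copy of this figure in $D\setminus\bigcup C_r$ and keep the same notation. The potential $U_\delta$ is divided by the square of the reduction ratio, so that the energies of section 3.2 are unchanged.

We use the disc theorem [10, Chapter 8, Theorem 3.1]: two smoothly embedded closed discs in a connected surface without boundary are carried to one another by a compactly supported diffeomorphism. We apply it $2n$ times in $D\setminus(\overline{M^+}\cup\overline{M^-})$, removing each time the other discs, which leaves a connected set. This gives a diffeomorphism $\Phi$, equal to the identity near the chambers and near $\partial D$, which maps a small disc in the $r$th lane onto $C_r$.

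Let $\omega_r$ be the image of the $r$th lane. It has four smooth sides and four right angles, and $\mu_1(\omega_r)<k^2$. Let $\varphi_r$ be its positive normalized first eigenfunction, extended by zero. The inner normal derivative $\psi_r$ of $\varphi_r$ is smooth and positive on the open sides. We denote by $\Sigma$ the union of the boundaries of the $\omega_r$ and of $M^\pm$, and by $G$ the interior of the union of their closures. The set $G$ is a Jordan domain with $\overline G\subset D$.

*The potential.* Fix a closed disc $K_0\subset D\setminus\overline G$, as small as we wish. Define $V^c\ge0$ in $G$ by
$$V^c=k^2-\mu_1(\omega_r)\ \text{ in }\omega_r,\qquad V^c=k^2+U_\delta\ \text{ in }M^+,\qquad V^c=k^2\ \text{ in }M^-.$$
Outside $G$, take $V^c$ nonnegative, continuous, compactly supported in $D\setminus\overline G$, and equal to $k^2$ near $K_0$. We write $c=c_{V^c}$.

We may assume that $c$ is nondegenerate on $X_e=\{u\in\mathcal W_{K_0}:u=0\text{ in }G\}$. Otherwise we add $t\chi$ to $V^c$, where $\chi\ge0$ is a nonzero bump in $D\setminus(\overline G\cup K_0)$. The Schur complement on the former kernel is $t\int\chi uv+O(t^2)$. By unique continuation it is definite for small $t>0$.

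*The walls.* Define $g_\theta\ge0$ on $\Sigma$ as follows:

- $g_\theta=\delta^{-1}f_j^\theta/\psi_{2j-1}$ on the side between $\omega_{2j-1}$ and $M^+$;
- $g_\theta=|d_j|/\psi_r$ on the side between $\omega_r$ and $M^-$, for $r\in\{2j-1,2j\}$;
- $g_\theta$ is a fixed nonzero smooth bump inside the side between $\omega_{2j-1}$ and $\omega_{2j}$;
- $g_\theta=0$ elsewhere, in particular on $\partial G$.

We have $\frac12g_0\le g_\theta\le2g_0$. Set
$$p_\theta(u,v)=\int_{\{g_0>0\}}\frac{uv}{g_\theta}\,ds,\qquad X=\{u\in\mathcal W_{K_0}:u=0\text{ a.e. on }\Sigma\cap\{g_0=0\},\ p_0(u,u)<\infty\}.$$
On $X$ we consider the forms
$$q_\theta(u,v)=c(u,v)+\sum_rt_r(\theta)\int_{\omega_r}uv\,dx+\frac1\varepsilon p_\theta(u,v). \tag{3.7}$$

**Proposition 3.3.** *For small $\varepsilon>0$, there are continuous functions $t_r(\theta)=O(\varepsilon)$ for which $(q_\theta)_{\theta\in B_\rho}$ is stable with respect to $e_j=(\varphi_{2j-1}-\varphi_{2j})/\sqrt2$, $1\le j\le n$.*

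*Proof.* We assume $t_r=O(\varepsilon)$ and denote by $\tilde c$ the sum of the first two terms of (3.7). All estimates are uniform in $\theta$. We have
$$X=\operatorname{span}(\varphi_r)\oplus X'\oplus X_e,$$
where $X'$ consists of the elements of $X$ that vanish outside $G$ and are $L^2$-orthogonal to all the $\varphi_r$. The space $X_e$ is $q_\theta$-orthogonal to the other two.

Let $X_0'$ be the subspace of $X'$ with zero trace on $\Sigma$. The form $c$ is coercive on $X_0'$, because $\mu_1(\omega_r)$ is simple and $V^c\ge k^2$ in $M^\pm$. It follows that $c+\Lambda p_0$ is $H^1$-coercive on $X'$ for large $\Lambda$. Otherwise there would be $u_m\in X'$ with $\|u_m\|_{H^1}=1$ and $(c+mp_0)(u_m,u_m)\le1/m$. A weak limit $u$ lies in $X_0'$ and satisfies $c(u,u)\le0$, so $u=0$. Then $c(u_m,u_m)\to1$, a contradiction. Hence, for small $\varepsilon$,
$$\|u\|_{H^1}^2+\varepsilon^{-1}p_\theta(u,u)\le Cq_\theta(u,u)\qquad\forall u\in X'. \tag{3.8}$$
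In particular $q_\theta$ is reducible on $(\varphi_r)$. We compute the corresponding matrix $\mathcal F$, of order $2n$.

Let $h_r\in X'$ have the trace $g_\theta\psi_r$ on $\partial\omega_r$ and $0$ on the rest of $\Sigma$, and satisfy $c(h_r,v)=0$ for all $v\in X_0'$. It exists because this trace is smooth and supported away from the corners, and it is affine in $\theta$. Green's formula gives
$$c(\varphi_r,v)=-\int_{\partial\omega_r}\psi_rv\,ds=-p_\theta(h_r,v)\qquad\forall v\in X. \tag{3.9}$$
Therefore $w_r=\varphi_r+\varepsilon h_r$ satisfies $q_\theta(w_r,v)=\varepsilon\tilde c(h_r,v)$ for $v\in X'$. The solution of (2.1) associated with $\varphi_r$ is thus $w_r+\varepsilon z_r$, where $z_r\in X'$ solves
$$q_\theta(z_r,v)=-\tilde c(h_r,v)\qquad\forall v\in X'.$$
By (3.8), $z_r$ is bounded in $H^1$ and $p_\theta(z_r,z_r)=O(\varepsilon)$. Its weak limit points as $\varepsilon\to0$ lie in $X_0'$, so $\tilde c(h_s,z_r)\to0$. Using (3.9) again, we obtain
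$$\begin{aligned}\mathcal F_{rs}&=q_\theta(w_r,w_s)+\varepsilon^2\tilde c(h_s,z_r)\\&=t_r\mathbf 1_{r=s}-\varepsilon P_{rs}+\varepsilon^2c(h_r,h_s)+o(\varepsilon^2),\end{aligned} \tag{3.10}$$
where $P_{rs}=p_\theta(h_r,h_s)=\int_{\partial\omega_r\cap\partial\omega_s}g_\theta\psi_r\psi_s\,ds$.

The matrix $P$ is block diagonal, with one block for each pair $\{2j-1,2j\}$. The off-diagonal entry $\pi_j$ of this block is positive and independent of $\theta$. Set $H_j=h_{2j-1}-h_{2j}$ and choose
$$t_r=\varepsilon(P_{rr}-\pi_j)+\frac{\varepsilon^2}2\big(\theta_{jj}-c(H_j,H_j)\big),\qquad r\in\{2j-1,2j\}.$$
We write $\mathcal F$ in the basis formed by the $e_j$ and the $e_j^+=(\varphi_{2j-1}+\varphi_{2j})/\sqrt2$. The block on $(e_j^+)$ is $-2\varepsilon\operatorname{diag}(\pi_j)+O(\varepsilon^2)$, and the mixed block is $O(\varepsilon^2)$. We can therefore eliminate the $e_j^+$, which changes the remaining block by $O(\varepsilon^3)$. So $q_\theta$ is reducible on $(e_j)$, with
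$$F(q_\theta)_{jj}=\frac{\varepsilon^2}2\big(\theta_{jj}+o(1)\big),\qquad F(q_\theta)_{ij}=\frac{\varepsilon^2}2\big(c(H_i,H_j)+o(1)\big)\quad(i\ne j).$$

The problem defining $h_r$ decouples over the cells. Hence $H_j$ vanishes in every $\omega_r$ other than $\omega_{2j-1}$ and $\omega_{2j}$. In $M^+$ and $M^-$ it is the solution of section 3.2 with the data $\delta^{-1}f_j^\theta$ and $d_j$, respectively. Thus, for $i\ne j$,
$$c(H_i,H_j)=\delta^{-2}\mathcal E^\ell_{U_\delta}(f_i^\theta,f_j^\theta)+\mathcal E^\ell_0(d_i,d_j).$$
By (3.5), condition (2.2) holds with $\kappa=\varepsilon^2/2$ for small $\varepsilon$. The forms depend continuously on $\theta$ in the norm of bilinear forms on $X$, so the resolvents are continuous. □

We fix $\varepsilon$, small enough that $V^c+t_r>0$ in each $\omega_r$.

### 3.4. Elimination of the trapped modes.

The cavity just built is sealed, and we must now couple it to the ports. Let $\mathcal P$ be the set of nonnegative $V\in C_c(D)$ equal to $k^2$ near $K_0$. For $V\in\mathcal P$, let $A$ be an open annulus with inner circle $\partial K_0$ in which $V=k^2$.

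**Lemma 3.4.** *Let $V\in\mathcal P$ and let $(u_i)$ be linearly independent fields of $(K_0,V)$. Every real symmetric matrix of the corresponding order has the form $(\int\chi u_iu_j)_{ij}$ with $\chi\in C_c^\infty(A)$.*

*Proof.* By duality, it suffices to show that a real symmetric matrix $(m_{ij})$ with $\sum m_{ij}u_iu_j=0$ in $A$ is zero. Take a complex coordinate $z$ with origin at the center of $K_0$. The $u_i$ are harmonic in $A$ and vanish on $\partial K_0$. Thus the functions $G_i=z\,\partial_zu_i$ are holomorphic, extend across $\partial K_0$ by reflection, and are real on this circle. By unique continuation for (3.1), they are independent over $\mathbb R$. Being real on the circle, they are also independent over $\mathbb C$.

Taking the Laplacian of the relation gives $\sum m_{ij}G_i(z)\overline{G_j(z)}=0$. A function holomorphic in $(z,\bar w)$ which vanishes for $z=w$ vanishes identically. Hence $\sum m_{ij}G_i(z)\overline{G_j(w)}=0$ for all $z,w\in A$, and $m_{ij}=0$. □

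Suppose that $V\in\mathcal P$ and that the kernel of $c_V$ on $\mathcal W_{K_0}$ has an $L^2$-orthonormal basis $u_1,\dots,u_n$. Reducing on this basis, we have, for small $\chi$,
$$F(c_{V+\chi})_{ij}=\int\chi u_iu_j\,dx+O(\|\chi\|_\infty^2). \tag{3.11}$$
By Lemma 3.4 we can choose $\chi_\theta\in C_c^\infty(A)$, linear in $\theta$, such that
$$\int\chi_\theta u_iu_j\,dx=\theta_{ij}. \tag{3.12}$$

**Proposition 3.5.** *There is $V\in\mathcal P$ such that the kernel of $c_V$ on $\mathcal W_{K_0}$ has dimension $n$ and $(K_0,V)$ has no nonzero trapped mode.*

*Proof.* By Proposition 3.3, Lemma 5.1, and Theorem 2.2, some potentials in $\mathcal P$ give a kernel of dimension $n$. Among them, choose $V$ for which the dimension $d$ of the space of trapped modes is minimal.

Suppose that $d\ge1$, and take $u_1$ trapped. The fields form a space of dimension $n+d$, so there is a field $u_0$ outside the kernel. Lemma 3.4 gives $\chi\in C_c^\infty(A)$ such that
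$$\int\chi u_0u_1\,dx=1,\qquad\int\chi u_iu_j\,dx=0\quad(1\le i,j\le n).$$
By (3.11), $F(c_{V+t\chi+\chi_\theta})=\theta+O(t^2+|\theta|^2)$. The implicit function theorem provides $\theta(t)=O(t^2)$ for which this matrix vanishes. For small $t$, the potential $V_t=V+t\chi+\chi_{\theta(t)}$ belongs to $\mathcal P$. Its kernel has dimension $n$ and converges to that of $c_V$ as $t\to0$, in $L^2$ and hence, by the equation, in $H^1$.

By minimality, $V_t$ has a $d$-dimensional space of trapped modes. Along a sequence $t\to0$, $t\neq0$, these spaces converge to a $d$-dimensional space of trapped modes of $V$, which must contain $u_1$. So there are trapped modes $v_t$ of $V_t$ with $v_t\to u_1$. Since $\tau v_t=0$, we have $b_V(u_0,v_t)=0$. Hence
$$0=b_{V_t}(v_t,u_0)=\int(V_t-V)v_tu_0\,dx=t+o(t),$$
a contradiction. □

### 3.5. The synthesis theorem.

**Theorem 3.6.** *Suppose that $k$ is not a cutoff and that Hypothesis 1 holds. For every symmetric unitary matrix $S_*$ of order $n$, there is a finite union $K$ of disjoint closed discs in $D$, with arbitrarily small radii, such that*
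$$S(K,0)=S_*.$$

*Proof.* Take $V$ from Proposition 3.5 and set $V_\theta=V+\chi_\theta$. By (3.11) and (3.12), the family $(c_{V_\theta})_{\theta\in B_\rho}$ is stable for every small $\rho$. Let $K_h(\theta)$ be the sets of holes defined in section 5.3. By Lemma 5.2(i) and Theorem 2.2, there are $h<\rho$ and $\theta\in B_\rho$ such that the kernel of $c_0$ on $\mathcal W_{K_h(\theta)}$ has dimension $n$. By Lemma 5.2(ii), the design $(K_h(\theta),0)$ has no nonzero trapped mode if $\rho$ is small enough. Lemma 3.1 gives the result. The radius of $K_0$ was arbitrarily small, and the other radii are less than $h$. □

A square of side larger than $\lambda/\sqrt2$ has $\mu_1<k^2$. Hence any square in the junction with side larger than $\lceil\sqrt{2n}\,\rceil\lambda/\sqrt2$ is universal.

## 4. Size estimates.

Moving the ports along the arms multiplies $S$ on both sides by the same diagonal unitary matrix. This affects neither universality nor distances between scattering matrices, so we place the ports as is convenient.

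### 4.1. The straight waveguide.

Let $\Omega=\mathbb R\times(0,W)$ and $D=(0,L)\times(0,W)$. We assume that $N<2W/\lambda<N+1$ for an integer $N\ge1$, so that $n=2N$.

**Theorem 4.1.** (i) *If $W>\lambda$ and $L\ge5\lambda$, then $D$ is universal.*

(ii) *If the matrices $S(K,0)$ are dense among the symmetric unitary matrices, then $D$ has at least $n$ Dirichlet eigenvalues in $(0,k^2]$. In particular $|D|\ge n\lambda^2/\pi$, and $L>3\lambda/2$ whenever $W>3\lambda/2$.*

*Proof.* We take $\lambda/2$ as the unit of length, so that $k=\pi$ and $N<W<N+1$.

(i) Cut $D$ into $p$ equal columns and $r$ equal rows. The cells satisfy $\mu_1<k^2$ if $(p/L)^2+(r/W)^2<1$. Here $L\ge10$ and $N\ge2$. If $N\ne3$, take $p=8$ and $r=\lceil N/2\rceil\le3N/5$. If $N=3$, take $p=6$ and $r=2$. In both cases there are at least $4N=2n$ cells, and Theorem 3.6 applies.

(ii) Take $\Omega_0=D$. The number of eigenvalues in question is
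$$J=\sum_{m=1}^N\Big\lfloor L\sqrt{1-m^2/W^2}\Big\rfloor .$$
Let $Z$ be the span of their eigenfunctions. By separation of variables, $b_0$ is coercive on $\{u\in\mathcal V_\emptyset:u\perp Z,\ \tau u=0\}$. The compactness argument used for (3.8) gives $\Lambda$ such that $b_0(u,u)+\Lambda|\tau u|^2>0$ for all nonzero $u\perp Z$.

The targets with $E=\mathbb R^n$ and $Y<-\Lambda I$ form a nonempty open set. If $S(K,0)$ lies in this set, its fields satisfy $\sigma=Y\tau u$, and hence $b_0(u,u)+\Lambda|\tau u|^2\le0$. They form a space of dimension at least $n$ which meets $Z^\perp$ trivially. Thus $J\ge n$.

Counting lattice points in a quarter ellipse gives $J\le k^2|D|/(4\pi)$, whence the area bound. If $L\le3$ and $N\ge3$, each term of $J$ is at most $2$. The last one is at most $1$, since $3\sqrt{1-9/16}<2$. In that case $J<n$. □

For example, every unitary map of the $N$ modes is realized without reflection in the length $5\lambda$. This includes the image inversion $u(y)\mapsto u(W-y)$, however large $W$ is.

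### 4.2. Designs with bounded stored energy.

We return to a general junction and now admit dielectrics as well as holes. Fix $\nu\ge1$ and set
$$D^+=\{x\in\mathbb R^2:\operatorname{dist}(x,D)<2\lambda/\nu\}.$$
For $Q\ge2$, let $\mathcal D(\nu,Q)$ be the set of designs with the following two properties. The relative permittivity $1-V/k^2$ is at most $\nu^2$. For each $a\in\mathbb C^n$ with $|a|=1$, some solution of (3.2)–(3.3) satisfies
$$(\nu k)^2\int_{D^+\cap\Omega}|u|^2\,dx\le Q. \tag{4.1}$$
In this subsection $c$ and $C$ are positive absolute constants, and distances between matrices are taken in operator norm.

**Theorem 4.2.** *A subset of $\mathcal D(\nu,Q)$ whose scattering matrices are at mutual distances at least $1/4$ has at most $\exp(C\nu^2\lambda^{-2}|D^+|\log^5Q)$ elements. If every symmetric unitary matrix is within $1/8$ of the scattering matrix of a design in $\mathcal D(\nu,Q)$, then*
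$$|D^+|\log^5Q\ge c\,n^2(\lambda/\nu)^2. \tag{4.2}$$

*Proof.* We choose units such that $\nu k=1$ and move the ports beyond $\overline{D^+}$. The equation becomes $(-\Delta+U)u=u$, with $U=1-k^2+V\ge0$. We use the norm
$$\|v\|_U^2=\int\big(|\nabla v|^2+(U+1)|v|^2\big)dx.$$
If $v$ vanishes near the ports, then $|b_V(v,w)|\le\|v\|_U\|w\|_U$, where the last norm may be restricted to the support of $v$.

Let $(\chi_z)_{z\in\mathbb Z^2}$ be a smooth partition of unity formed by translates, with $\chi_z$ supported in $B(z,1)$. Set
$$\mathcal A=\{z:\operatorname{dist}(z,D)<5\},\qquad\chi_\infty=1-\sum_{z\in\mathcal A}\chi_z.$$
For $z\in\mathcal A$ we have $B(z,3)\subset D^+$, so $\#\mathcal A\le|D^+|$. If $B(z,3)$ meets $D$, then $\chi_\infty=0$ in $B(z,1)$.

*Local approximation.* Let $H_z$ be the Dirichlet operator $-\Delta+U$ in $(B(z,3)\cap\Omega_0)\setminus K$. Let $\eta\in C_c^\infty(B(z,3))$ equal $1$ in $B(z,\frac52)$. For a solution $u$, the function $(H_z-1)(\eta u)$ vanishes in $B(z,\frac52)$. By Duhamel's formula and the unit propagation speed of the wave equation,
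$$\cos(t\sqrt{H_z})(\eta u)=u\cos t\quad\text{in }B(z,1),\qquad|t|\le1.$$
For an integer $r\ge1$, the function
$$\Psi(s)=\Big(\frac{\sin(s/r)}{s\sin(1/r)}\Big)^r$$
is the cosine transform of a finite measure on $[-1,1]$, and $\Psi(1)=1$. Hence $u=\Psi(\sqrt{H_z})(\eta u)$ in $B(z,1)$. Moreover,
$$(1+s)|\Psi(s)|\le Cs(r/s)^r\le Cre^{-r}\qquad\text{for }s\ge er.$$

By comparison with the Dirichlet Laplacian of $B(z,3)$, the operator $H_z$ has at most $Cr^2$ eigenvalues below $(er)^2$. Let $X_z$ be the span of the corresponding eigenfunctions multiplied by $\chi_z$. The spectral theorem and Caccioppoli's inequality give
$$\inf_{v\in X_z}\|\chi_zu-v\|_U\le Cre^{-r}\|u\|_{L^2(B(z,3))},\qquad\|\chi_zu\|_U\le C\|u\|_{L^2(B(z,3))}. \tag{4.3}$$

*Coding of a design.* Choose a real basis $(e_{z,l})$ of $X_z$, orthonormal for $\|\cdot\|_U$. When $B(z,3)$ does not meet $D$, choose it independently of the design. The matrix $\mathcal B=(b_V(e_{z,l},e_{z',l'}))$ has entries in $[-1,1]$, which vanish unless $|z-z'|<2$. The *code* of the design consists of the dimensions of the $X_z$ and of these entries rounded to multiples of $e^{-r}$. There are at most $C|D^+|r^4$ entries to record, and so at most $\exp(C|D^+|r^5)$ codes.

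*Comparison of two designs.* Let $(K,V)$ and $(K',V')$ in $\mathcal D(\nu,Q)$ have the same code. Then $\|\mathcal B-\mathcal B'\|\le Cr^2e^{-r}$. Let $u,u'$ be solutions satisfying (4.1), with unit amplitudes $a,a'$. Let $\alpha$ collect the coordinates of the projections of the $\chi_zu$ on the $X_z$, and define $\alpha'$ likewise. Write $J\alpha=\sum\alpha_{z,l}e_{z,l}$ and $J'\alpha=\sum\alpha_{z,l}e'_{z,l}$. By (4.3) and bounded overlap,
$$|\alpha|\le C\sqrt Q,\qquad\|u-\chi_\infty u-J\alpha\|_U\le Cre^{-r}\sqrt Q,$$
and the same holds for $u'$. These errors are supported within distance $6$ of $D$.

The function $v=\chi_\infty u'+J\alpha'$ belongs to $\mathcal V_K$, and $\tau v=\tau u'$. By Caccioppoli's inequality, its norm within distance $6$ of $D$ is at most $C\sqrt Q$. We insert it into (3.2), and then exchange the two designs:
$$\sigma\cdot\tau u'=b_V(\chi_\infty u+J\alpha,\ \chi_\infty u'+J\alpha')+O(re^{-r}Q),$$
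$$\sigma'\cdot\tau u=b_{V'}(\chi_\infty u+J'\alpha,\ \chi_\infty u'+J'\alpha')+O(re^{-r}Q).$$
The terms containing $\chi_\infty$ are the same in both lines, because the potentials and the basis functions coincide where $\chi_\infty\ne0$. The remaining terms differ by $\alpha\cdot(\mathcal B-\mathcal B')\alpha'$. By (5.1), the left-hand sides differ by $2i(S-S')a\cdot a'$. Therefore
$$\|S-S'\|\le Cr^2e^{-r}Q.$$
This is less than $1/4$ for a suitable $r\le C\log Q$, which proves the first assertion.

*Counting the targets.* By a volume argument, there are at least $2^{n(n+1)/2}$ real symmetric matrices $Y$ with $\|Y\|\le1$ at mutual distances at least $1/2$. The symmetric unitary matrices $S_Y=(I-iY)(I+iY)^{-1}$ satisfy
$$Y-Y'=\tfrac i2(I+iY)(S_Y-S_{Y'})(I+iY'),$$
so they are also at mutual distances at least $1/2$. Approximations within $1/8$ are at mutual distances at least $1/4$, and (4.2) follows. □

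For the straight guide, (4.2) gives
$$(L+4\lambda)\log^5Q\ge cN\lambda/\nu^2.$$
Thus a universal section must have a length proportional to $N$, up to logarithms, when $\nu$ is bounded and $Q$ is polynomial in $N$. Conversely, in the section of length $5\lambda$, some targets can be realized by holes only with $Q\ge\exp(cN^{1/5})$ when $N$ is large. We do not know whether dielectrics of bounded contrast alone, without an energy constraint, can be universal in a bounded length.

## 5. Appendix.

### 5.1. The scattering matrix.

Equations (3.2)–(3.3) are equivalent to
$$b_V(u,v)-i\,\tau u\cdot\tau v=-2i\,a\cdot\tau v\quad\forall v\in\mathcal V_K,\qquad Sa=\tau u-a.$$
The form on the left is symmetric and is a compact perturbation of a coercive form. If $a=0$, the choice $v=\bar u$ gives $\tau u=0$. The kernel thus consists of complex trapped modes, on which the right-hand side vanishes. By the Fredholm alternative, a solution exists for every $a$, and it is unique up to trapped modes. A field solves this problem with $a=(\tau u+i\sigma)/2$. This gives (3.4) and, by taking real and imaginary parts of solutions, the dimension of the space of fields.

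Taking $v=\bar u$ in (3.2) gives $|Sa|=|a|$. For solutions of any two designs, (3.3) yields
$$\sigma\cdot\tau u'-\sigma'\cdot\tau u=2i\,(Sa\cdot a'-a\cdot S'a'). \tag{5.1}$$
For a single design the left-hand side vanishes by (3.2), so $S$ is symmetric.

### 5.2. From walls to potentials.

We use the following criterion, which is proved by contradiction. Let $R_\theta$ be compact and continuous in $\theta\in B_\rho$. Suppose that $R^m_{\theta_m}f_m\to R_\theta f$ whenever $m\to\infty$ along a sequence, $\theta_m\to\theta$, and $f_m\rightharpoonup f$. Then $R^m_\theta\to R_\theta$ in norm, uniformly in $\theta$.

**Lemma 5.1.** *The resolvents of the forms* (3.7) *are uniform limits of continuous families of resolvents of forms $c_{V_\theta}$ on $\mathcal W_{K_0}$, with $V_\theta\in\mathcal P$.*

*Proof.* First replace the last term of (3.7) by $\int_\Sigma w_{m,\theta}uv\,ds$, where $w_{m,\theta}=\min(m,1/(\varepsilon g_\theta))$, and take $\mathcal W_{K_0}$ as the domain. Let $u_m=R^m_{\theta_m}f_m$ as in the criterion, and write $w_m=w_{m,\theta_m}$. Then $u_m$ is bounded in $H^1$ and $\sqrt{w_m}\,u_m$ is bounded in $L^2(\Sigma)$. Along a subsequence, $u_m\rightharpoonup u$ and the traces converge almost everywhere. Fatou's lemma gives $u\in X$.

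On $\{g_0>0\}$, the sequence $\sqrt{w_m}\,u_m$ converges weakly in $L^2$ to $u/\sqrt{\varepsilon g_\theta}$. For $v\in X$, the sequence $\sqrt{w_m}\,v$ converges strongly to $v/\sqrt{\varepsilon g_\theta}$ by dominated convergence, and it vanishes on the rest of $\Sigma$. Passing to the limit in the equation gives $u=R(q_\theta)f$, and the criterion applies.

Now fix $m$. The form is $c_0(u,v)+\int uv\,d\mu_\theta$, where $\mu_\theta\ge0$ is the sum of a bounded function and a bounded density on $\Sigma$. These measures have a fixed compact support in $D$ and equal $k^2dx$ near $K_0$. By the trace theorem they depend continuously on $\theta$ in $W^{-1,3}(\mathbb R^2)$. Their mollifications belong to $\mathcal P$ and converge in $W^{-1,3}$, uniformly in $\theta$. Since $\|uv\|_{W^{1,3/2}}\le C\|u\|_{H^1}\|v\|_{H^1}$, the forms converge uniformly in norm on $H^1$, and so do the resolvents. □

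### 5.3. From potentials to holes.

Let $V\in\mathcal P$ and $V_\theta=V+\chi_\theta$, with $\rho$ so small that $\frac12V\le V_\theta\le2V$ on $B_\rho$. Consider the closed squares of side $h$ centered at the points $z\in h\mathbb Z^2$. Keep those which do not meet $K_0$ and satisfy $V(z)>0$. For small $h$ they lie in $D$. Let $K_h(\theta)$ be the union of $K_0$ and of the closed discs with these centers and the radii
$$r_z=\frac h2\exp\Big(-\frac{2\pi}{h^2V_\theta(z)}\Big).$$
The next lemma is the argument of [8] with a parameter.

**Lemma 5.2.** (i) *The resolvents of $c_0$ on $\mathcal W_{K_h(\theta)}$ are continuous in $\theta$. As $h\to0$, they converge uniformly to those of $c_{V_\theta}$ on $\mathcal W_{K_0}$.*

(ii) *If $(K_h(\theta_h),0)$ has a nonzero trapped mode along a sequence $h\to0$, $\theta_h\to0$, then so does $(K_0,V)$.*

*Proof.* For fixed $h$, the centers are fixed and the radii are positive and continuous in $\theta$. A change of variables near each disc gives the continuity.

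Let $h\to0$, $\theta_h\to\theta$, and let $u_h\in\mathcal V_{K_h(\theta_h)}$ converge weakly to $u$ in $H^1$. Define $w_h=0$ in the new discs,
$$w_h(x)=\frac{\log(|x-z|/r_z)}{\log(h/(2r_z))}\qquad\text{for }r_z<|x-z|<h/2,$$
and $w_h=1$ elsewhere. Then $\int|\nabla w_h|^2=\sum_zh^2V_{\theta_h}(z)$ is bounded, and Poincaré's inequality in each square gives $\|1-w_h\|_{L^2}=O(h)$. Thus $\nabla w_h\rightharpoonup0$.

For $v\in\mathcal V_{K_0}$ smooth near the support of $V$, we have $w_hv\in\mathcal V_{K_h(\theta_h)}$, $w_hv=v$ near the ports, and
$$\int\nabla u_h\cdot\nabla(w_hv)=\int w_h\nabla u_h\cdot\nabla v-\int u_h\nabla w_h\cdot\nabla v+\int\nabla w_h\cdot\nabla(u_hv).$$
The first term tends to $\int\nabla u\cdot\nabla v$ and the second to $0$. By Green's formula, the third equals $\sum_zh^2V_{\theta_h}(z)m_z$, where $m_z$ is the mean of $u_hv$ on the circle $|x-z|=h/2$. This mean differs from the mean over the square by at most $C\|\nabla(u_hv)\|_{L^2(\text{square})}$, and the resulting errors sum to $O(h)$. The third term therefore tends to $\int V_\theta uv$. Hence
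$$b_0(u_h,w_hv)\to b_{V_\theta}(u,v). \tag{5.2}$$

Such test functions are dense in $\mathcal V_{K_0}$, and those with $\tau v\in E$ are dense in $\mathcal W_{K_0}$. Applying (5.2) to the solutions of the resolvent equations, which are bounded in $H^1$, verifies the criterion of section 5.2 and proves (i).

For (ii), normalize the trapped modes in $L^2$. They are bounded in $H^1$, since $b_0(u_h,u_h)=0$. A weak limit $u$ satisfies $\|u\|_{L^2}=1$ and $\tau u=0$, and (5.2) gives $b_V(u,\cdot)=0$ on $\mathcal V_{K_0}$. □
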